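# Density Estimation with Adaptive Sparse Grids: Necessary and Sufficient Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse grid density estimators are used with grids and regularization parameters that are chosen from the data, but their consistency theorem covers only regular grids, no regularization, and smooth densities. We determine when the estimator is strongly $L^2$-consistent for all square-integrable densities on the unit cube and all refinement rules that respect given bounds on the grid size, the depth, and the regularization parameter. We use the hierarchical hat basis without boundary points and penalize the squared coefficients. We assume that the grids eventually contain every grid point, that the regularization parameter tends to zero, and that at least $(\log M)^{d+2}$ grid points are allowed for $M$ samples in $d$ dimensions. If $n$ is the effective depth and $K$ the effective number of grid points, the necessary and sufficient condition is $K=o(M)$ together with $2^nK(\log K)^{d-1}=O(M^2)$. The proof rests on a smoothing estimate that holds uniformly over all adaptive sparse grids.

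## 1 Introduction

Let $\boldsymbol x_1,\boldsymbol x_2,\dots$ be independent samples from an unknown density $f$ on $\Omega=[0,1)^d$. We wish to recover $f$ from the first $M$ of them. Peherstorfer, Pflüger and Bungartz [15] do so by solving the spline smoothing problem of [11] on an adaptive sparse grid. The result can be evaluated at a cost that does not involve $M$.

Their main theorem [15, Theorem 4.1] states that the estimator converges almost surely in $L^2$ if $f\in H^2_{\mathrm{mix}}$. Its proof uses regular grids, sets the regularization parameter $\lambda$ to zero, and lets $M$ tend to infinity before the grid is refined. It therefore does not say how fast the grid may grow. Nor does it cover the method as it is run, where the same data determine the grid, $\lambda$, and the coefficients.

Several related results are known. Roberts and Bolt [17] outline an error analysis for smooth densities without regularization. Kazashi and Nobile [12] prove rates for a regularized variant with preselected points and densities in a reproducing kernel Hilbert space. Bohn [5] couples grid size and sample size in sparse grid regression. Data-dependent spaces have been analyzed for other estimators. Akakpo [1] selects hyperbolic wavelets by a specific penalized criterion and obtains adaptive rates for bounded densities, and Lugosi and Nobel [13] give sufficient conditions for the $L^1$-consistency of data-driven histograms. Exact consistency criteria are classical for series and kernel estimators [4, 8]. We know of no consistency theorem for the estimator of [15] under data-dependent refinement.

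We give an exact criterion. Suppose that the data may select any grid with at most $N$ points and depth at most $\ell$, and any regularization parameter that is at least $\lambda$. Let $D_n\asymp 2^n(n+1)^{d-1}$ be the size of the regular sparse grid of depth $n$. Define the *effective depth* and the *effective number of grid points* by

$$n=\min\{\ell,\lceil\log_2(1/\lambda)\rceil\},\qquad K=\min\{N,D_n\}.\tag{1.1}$$

The values $N=\infty$, $\ell=\infty$ and $\lambda=0$ are allowed. Assume $N\ge(\log M)^{d+2}$, and consider the rules whose grids eventually contain each grid point and whose regularization parameters tend to zero. Theorem 4.1 shows that all these rules are strongly consistent for all densities $f\in L^2$ if and only if

$$K=o(M)\qquad\text{and}\qquad 2^nK(\log K)^{d-1}=O(M^2).\tag{1.2}$$

No smoothness or boundedness of $f$ is needed. The second condition is automatic for regular grids. It arises because an adaptive grid can concentrate its points where $f$ is large; see [3] for the role of unbounded densities in $L^2$ risk.

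Sec. 2 and Sec. 3 introduce the smoothing problem and the grids. In Sec. 4 we prove the uniform smoothing estimate, the criterion (1.2), and a risk bound for bounded densities. Sec. 5 works out examples.

## 2 The smoothing problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$, unless we say otherwise.

Let $V$ be a finite-dimensional space of bounded continuous functions, $p$ a symmetric positive semidefinite bilinear form, and $\lambda\ge0$. For a finite signed measure $\mu$, define $A\mu\in V$ by

$$(A\mu,v)+\lambda\,p(A\mu,v)=\mu(v):=\int v\,\mathrm d\mu\qquad\text{for all }v\in V.\tag{2.3}$$

A function $g\in L^2$ is identified with the measure $g\,\mathrm d\boldsymbol x$. Testing (2.3) with $Ag$ and with $A\mu$ gives

$$(A\mu,g)=\mu(Ag),\qquad\|A\mu\|^2\le\mu(A\mu),\qquad\|Ag\|\le\|g\|.\tag{2.4}$$

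Moreover, (2.3) is the normal equation of a least squares problem:

$$\|g-Ag\|^2+\lambda p(Ag,Ag)=\min_{v\in V}\big(\|g-v\|^2+\lambda p(v,v)\big).\tag{2.5}$$

The density estimator is $\hat f=A\mu_M$ with $\mu_M=\frac1M\sum_{i\le M}\delta_{\boldsymbol x_i}$. With $\nu=\mu_M-f$, its error is the sum of the stochastic part $A\nu$ and the bias $Af-f$.

## 3 Adaptive sparse grids

It is convenient to index the hierarchical basis [7] by supports. For a half-open dyadic interval $J\subset[0,1)$, let $\phi_J$ be the symmetric hat of height one on $J$. A *box* is a product $Q=J_1\times\dots\times J_d$ of such intervals, and $\phi_Q=\phi_{J_1}\otimes\dots\otimes\phi_{J_d}$. If $|J_i|=2^{-m_i}$, then $Q$ has *level* $\boldsymbol m\in\mathbb N_0^d$ and *depth* $\operatorname{dep}Q=|\boldsymbol m|=\sum_im_i$. Its volume is $|Q|=2^{-|\boldsymbol m|}$. The boxes containing $Q$ are its *ancestors*.

A *grid* is a finite nonempty set $I$ of boxes that contains all ancestors of its members. This is the usual requirement on adaptive sparse grids [16]. We put $V_I=\operatorname{span}\{\phi_Q:Q\in I\}$. The union of these spaces is dense in $L^2$. The regular grid $G_n$ consists of the $D_n$ boxes of depth at most $n$. It is the grid of level $n+1$ in [15].

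Our analysis uses the piecewise linear multiwavelets of Alpert [2]. Let $W_J$ consist of the functions that vanish outside $J$, are linear on each half of $J$, and, unless $J=[0,1)$, are orthogonal to all linear functions on $J$. The tensor products $W_Q$ have dimension at most $4^d$ and form an orthogonal decomposition of $L^2(\Omega)$. Let $\Pi_Q$ be the orthogonal projection onto $W_Q$, and let $\Psi_Q$ be an orthonormal tensor product basis of $W_Q$. By scaling, $|\psi|\lesssim|Q|^{-1/2}1_Q$ for $\psi\in\Psi_Q$.

The hat $\phi_J$ is linear on each dyadic interval that does not contain $J$. Hence

$$\phi_Q\in\bigoplus_{Q'\supset Q}W_{Q'},\qquad V_I\subset\bigoplus_{Q\in I}W_Q,\tag{3.6}$$

and the corresponding expansions hold at every point of $\Omega$. We write $|\mu|_Q^2=\sum_{\psi\in\Psi_Q}\mu(\psi)^2$, and $\langle g\rangle_Q$ for the mean of $g$ over $Q$.

## 4 Consistency on adaptive sparse grids

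We first bound the estimator by a weighted sum of multiwavelet coefficients. We then estimate this sum from above and the variance from below.

**4.1 Admissible grids and parameters.** As in the experiments of [15], we use the penalty $p(v,v)=\sum_Q\alpha_Q^2$ for $v=\sum_Q\alpha_Q\phi_Q$. Let $A_{I,\lambda}$ be the operator (2.3) on $V_I$, and let $\hat f_{I,\lambda}=A_{I,\lambda}\mu_M$.

Fix deterministic sequences $N=N_M\in\mathbb N\cup\{\infty\}$, $\ell=\ell_M\in\mathbb N_0\cup\{\infty\}$ and $\lambda=\lambda_M\in[0,1]$, and define $n$ and $K$ by (1.1). A pair $(I,\lambda')$ is *admissible* if $|I|\le N$, $I\subset G_\ell$ and $\lambda'\ge\lambda$. A sequence $(I_M,\lambda'_M)$ is *exhaustive* if $\lambda'_M\to0$ and each box lies in $I_M$ for all large $M$. For the latter it suffices to start the refinement from regular grids whose depth tends to infinity, however slowly. By (2.5) and density,

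$$\|A_{I_M,\lambda'_M}f-f\|\to0\qquad\text{for every exhaustive sequence and every }f\in L^2.\tag{4.7}$$

For finite $n$ we use the weights $\omega_Q=\min\{1,(2^n|Q|)^{3/2}\}$. They satisfy

$$\frac{\omega_Q}{|Q|}\le2^{\,n-|\operatorname{dep}Q-n|/2},\qquad\sum_Q\frac{\omega_Q}{|Q|}1_Q\lesssim D_n,\tag{4.8}$$

since a point lies in at most $(s+1)^{d-1}$ boxes of depth $s$.

**4.2 Smoothing properties.** The moments of a function against the deep hats of a grid are controlled by its moments against the shallow hats *of the same grid*. To show this we use the cancellation behind the combination technique [10].

LEMMA 4.1. *For every grid $I$, every $z\in L^2$, and all integers $n\ge0$ and $k\ge1$,*

$$\sum_{Q\in I,\ \operatorname{dep}Q=n+k}(z,\phi_Q)^2\lesssim k^{2d}2^{-k}\Big(\sum_{Q\in I\cap G_n}(z,\phi_Q)^2+2^{-n}\|z\|^2\Big).$$

*Proof.* Let $\bar\phi_J=2\phi_J/|J|$, which has integral one. Put $h_J=\bar\phi_J-\bar\phi_{J^+}$, where $J^+$ is the parent of $J$, and $h_{[0,1)}=\bar\phi_{[0,1)}$. The tensor products satisfy $\bar\phi_Q=\sum_{Q'\supset Q}h_{Q'}$. We claim that

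$$\sum_Q|Q|(z,h_Q)^2\lesssim\|z\|^2.\tag{4.9}$$

Let $J'\supset J$ with $|J'|=2^r|J|$, and let $\psi\in W_{J'}$ have norm one. Then $|J|^{1/2}|(h_J,\psi)|\lesssim2^{-3r/2}$. For $r\le1$ this follows from $\|h_J\|_{L^1}\le2$. For $r\ge2$, the function $h_J$ has integral zero and is supported in $J^+$, where $\psi$ is linear with slope $O(|J'|^{-3/2})$. By (3.6),

$$|Q|^{1/2}|(z,h_Q)|\lesssim\sum_{\boldsymbol r}2^{-3|\boldsymbol r|/2}\|\Pi_{Q^{(\boldsymbol r)}}z\|,$$

where $Q^{(\boldsymbol r)}$ is the ancestor whose level is smaller by $\boldsymbol r$. The map $Q\mapsto Q^{(\boldsymbol r)}$ is $2^{|\boldsymbol r|}$-to-one. So the $\ell^2$ norm of the left side is at most $C\sum_{\boldsymbol r}2^{-|\boldsymbol r|}\|z\|$, which proves (4.9).

Now let $Q\in I$ have level $\boldsymbol m$ with $|\boldsymbol m|=n+k$, and let $Q_{\boldsymbol j}$ be its ancestor of level $\boldsymbol j\le\boldsymbol m$. Expanding the differences gives

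$$\sum_{\boldsymbol j\le\boldsymbol m,\ |\boldsymbol j|\le n}h_{Q_{\boldsymbol j}}=\sum_{\boldsymbol j\le\boldsymbol m,\ |\boldsymbol j|\le n}c_{\boldsymbol j}\bar\phi_{Q_{\boldsymbol j}},\qquad c_{\boldsymbol j}=\sum_{\boldsymbol e\in\{0,1\}^d}(-1)^{|\boldsymbol e|}1\{\boldsymbol j+\boldsymbol e\le\boldsymbol m,\ |\boldsymbol j+\boldsymbol e|\le n\}.$$

If $|\boldsymbol j|\le n-d$, then $c_{\boldsymbol j}=\prod_i(1-1\{j_i<m_i\})=0$. Otherwise $|c_{\boldsymbol j}|\le2^d$. Since $Q$ has at most $(k+d)^d$ ancestors of depth greater than $n-d$, the Cauchy–Schwarz inequality yields

$$(z,\bar\phi_Q)^2\lesssim k^d\Big(\sum_{\substack{Q'\supset Q\\ n-d<\operatorname{dep}Q'\le n}}(z,\bar\phi_{Q'})^2+\sum_{\substack{Q'\supset Q\\ \operatorname{dep}Q'>n}}(z,h_{Q'})^2\Big).$$

All these $Q'$ belong to $I$. Multiply by $|Q|$ and sum over $Q$. The boxes of depth $n+k$ inside such a $Q'$ have volumes adding up to at most $(k+d)^{d-1}|Q'|$. Using (4.9) and $|Q|(z,\bar\phi_Q)^2=4^d|Q|^{-1}(z,\phi_Q)^2$, we obtain

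$$2^{n+k}\sum_{Q\in I,\ \operatorname{dep}Q=n+k}(z,\phi_Q)^2\lesssim k^{2d}\Big(2^n\sum_{Q'\in I\cap G_n}(z,\phi_{Q'})^2+\|z\|^2\Big).\qquad\square$$

A duality argument of Aubin–Nitsche type now gives the uniform smoothing estimate.

PROPOSITION 4.1. *Let $I$ be a grid, $n\in\mathbb N_0$ and $\lambda'\ge0$. If $I\subset G_n$ or $\lambda'\ge2^{-n}$, then every finite signed measure $\mu$ satisfies*

$$\|A_{I,\lambda'}\mu\|^2\lesssim\sum_{Q\in I}\omega_Q|\mu|_Q^2.\tag{4.10}$$

*In particular, $\|A_{I,\lambda'}\delta_{\boldsymbol x}\|^2\lesssim D_n$ for all $\boldsymbol x\in\Omega$.*

*Proof.* Let $\|g\|=1$ and $w=A_{I,\lambda'}g=\sum_{Q\in I}\beta_Q\phi_Q$. By (2.4) and (3.6),

$$(A_{I,\lambda'}\mu,g)=\mu(w)\le\sum_{Q\in I}\|\Pi_Qw\|\,|\mu|_Q.$$

It thus suffices to prove $\sum_Q\omega_Q^{-1}\|\Pi_Qw\|^2\lesssim1$. The boxes in $G_n$ contribute at most $\|w\|^2\le1$. This settles the case $I\subset G_n$.

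Let $\lambda'\ge2^{-n}$ and $z=g-w$. Equation (2.3) says that $(z,\phi_Q)=\lambda'\beta_Q$ for $Q\in I$. Taking $v=0$ in (2.5) gives $\|z\|^2+\lambda'\sum\beta_Q^2\le1$. Hence $\sum_{Q\in I}(z,\phi_Q)^2\le\lambda'$, and Lemma 4.1 gives

$$\sum_{\operatorname{dep}Q=n+k}\beta_Q^2\lesssim k^{2d}2^{-k}\,\frac{\lambda'+2^{-n}}{\lambda'^2}\lesssim k^{2d}2^{n-k}.$$

Let $w_{\boldsymbol m}$ collect the hats of level $\boldsymbol m$ in $w$. They have disjoint supports, so $\sum_{|\boldsymbol m|=n+k}\|w_{\boldsymbol m}\|^2\lesssim k^{2d}4^{-k}$. Let $\Pi_{\boldsymbol m}$ be the sum of the $\Pi_Q$ of level $\boldsymbol m$. By (3.6), $\|\Pi_{\boldsymbol m}w\|\le\sum_{\boldsymbol r\ge0}\|w_{\boldsymbol m+\boldsymbol r}\|$. Since $\sum_{\boldsymbol r}2^{-3|\boldsymbol r|/4}<\infty$, Minkowski's inequality shows that

$$\sum_{|\boldsymbol m|>n}2^{\frac32(|\boldsymbol m|-n)}\|\Pi_{\boldsymbol m}w\|^2\lesssim\sum_{|\boldsymbol m|>n}2^{\frac32(|\boldsymbol m|-n)}\|w_{\boldsymbol m}\|^2\lesssim\sum_{k\ge1}k^{2d}2^{-k/2}\lesssim1.$$

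This proves (4.10). The last assertion follows from (4.8). $\square$

**4.3 Moment estimates.** The next lemma limits how much mass a few boxes can collect. Similar logarithms occur in greedy approximation with the tensor product Haar system [19].

LEMMA 4.2. *Put $b_i=\big(2^n(\log 2i)^{d-1}/i\big)^{1/2}$. For every set $\mathcal J$ of $i\ge1$ boxes and every $g\in L^2$,*

$$\frac1i\sum_{Q\in\mathcal J}\omega_Q\langle g\rangle_Q\lesssim b_i\|g\|.$$

*Proof.* Let $F_s$ be the sum of $1_Q/|Q|$ over the boxes of depth $s$ in $\mathcal J$. Then $\|F_s\|^2=2^s\sum_{Q,Q'}|Q\cap Q'|/|Q|$. Fix $Q$, of level $\boldsymbol m$. The boxes $Q'$ of one level $\boldsymbol m'$ contribute at most $1$ together, and each of them contributes at most $2^{-\|\boldsymbol m-\boldsymbol m'\|_1/2}$.

There are $O((\log2i)^{d-1})$ levels of depth $s$ with $\|\boldsymbol m-\boldsymbol m'\|_1\le2\log_2i$. Each box of any other level contributes at most $1/i$. Thus $\|F_s\|^2\lesssim2^si(\log2i)^{d-1}$. Now apply the Cauchy–Schwarz inequality to each $(F_s,g)$ and use $\sum_s\min\{1,2^{3(n-s)/2}\}2^{s/2}\lesssim2^{n/2}$. $\square$

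LEMMA 4.3. *Let $k_Q$ be the number of samples in $Q$. There are random variables $Y_Q\ge0$ with*

$$|\nu|_Q^2\lesssim\frac{1\{k_Q\ge1\}}{M^2|Q|}+Y_Q,\qquad\mathbb EY_Q^3\lesssim\Big(\frac{\langle f\rangle_Q}M\Big)^3.$$

*Proof.* Let $\kappa=\mathbb Ek_Q=M|Q|\langle f\rangle_Q$. If $\kappa\ge1$, take $Y_Q=|\nu|_Q^2$. Rosenthal's inequality [18] states that $\mathbb E(\sum\xi_i)^6\lesssim(\sum\mathbb E\xi_i^2)^3+\sum\mathbb E\xi_i^6$ for independent centered $\xi_i$. It gives $\mathbb EY_Q^3\lesssim(\kappa^3+\kappa)/(M^2|Q|)^3$, as required.

If $\kappa<1$, use $|\nu|_Q^2\lesssim(k_Q^2+\kappa^2)/(M^2|Q|)$ and take $Y_Q=(k_Q^21\{k_Q\ge3\}+\kappa)/(M^2|Q|)$. The moment bound follows from $\Pr(k_Q=j)\le\kappa^j/j!$. $\square$

For lower bounds we need orthogonal functions with a small penalty. Let $\theta_J=\phi_{J_0}+\phi_{J_1}-\phi_J$, where $J_0,J_1$ are the halves of $J$. This function is linear on the quarters of $J$. It is symmetric with integral zero, and so it is orthogonal to linear functions. Call a box *even* if all entries of its level are even. It follows that the tensor products $\theta_Q$ of even boxes are pairwise orthogonal. Also $\|\theta_Q\|^2\asymp|Q|$, $|\theta_Q|\le1_Q$ and $p(\theta_Q,\theta_Q)=3^d$.

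LEMMA 4.4. *There is $\eta=\eta(d)>0$ with the following property. Let $A=A_{I,\lambda}$ be deterministic and $H=\sup_{\boldsymbol x}\|A\delta_{\boldsymbol x}\|^2$. Let $\gamma>0$, and let $\mathcal Q$ be a set of even boxes $Q$ with $\theta_Q\in V_I$, $\lambda\le2|Q|$ and $|Q\cap\{f<\gamma\}|\le\eta|Q|$. Then*

$$\rho:=\mathbb E\|A\delta_{\boldsymbol x_1}-Af\|^2\ge c\gamma|\mathcal Q|-\|f\|^2.$$

*If $\rho>0$, then*

$$\Pr\Big(\|A\nu\|^2\ge\frac\rho{2M}\Big)\ge\Big(12+\frac{16H}{M\rho}\Big)^{-1}.$$

*Proof.* Let $e_Q=\theta_Q/\|\theta_Q\|$ and $[u,v]=(u,v)+\lambda p(u,v)$. Then $[e_Q,e_Q]\lesssim1$, and by (2.3),

$$1=[Ae_Q,e_Q]^2\le[Ae_Q,Ae_Q]\,[e_Q,e_Q]\lesssim(Ae_Q,e_Q).$$

With $E=\{f\ge\gamma\}$ and $\eta$ small enough, we obtain

$$\|1_EAe_Q\|\ge(Ae_Q,1_Ee_Q)\ge(Ae_Q,e_Q)-\|1_{\Omega\setminus E}e_Q\|\ge c-C\sqrt\eta\gtrsim1.$$

By (2.4) and Bessel's inequality, $\|A\delta_{\boldsymbol x}\|^2\ge\sum_{Q\in\mathcal Q}(Ae_Q)(\boldsymbol x)^2$. Integrating against $f$ and subtracting $\|Af\|^2\le\|f\|^2$ proves the first claim.

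The function $MA\nu$ is a sum of $M$ independent centered terms of squared norm at most $4H$. Therefore $\mathbb E\|MA\nu\|^2=M\rho$ and $\mathbb E\|MA\nu\|^4\le3M^2\rho^2+4MH\rho$. The Paley–Zygmund inequality gives the second claim. $\square$

LEMMA 4.5. *Let $\ell\to\infty$ and $\lambda\to0$, and let $I_M$ be deterministic grids with $G_n\subset I_M\subset G_\ell$. If $D_n/M\not\to0$, there is no density $f\in L^2$ for which $\|\hat f_{I_M,\lambda}-f\|\to0$ in probability.*

*Proof.* By Lebesgue's density theorem there are $\gamma>0$ and a dyadic cube $Q_0$ with $|Q_0\cap\{f<\gamma\}|\le\eta|Q_0|/2$. Consider an even level of depth at most $n-d$ whose boxes subdivide $Q_0$. At least half of its boxes in $Q_0$ meet the conditions of Lemma 4.4, by Markov's inequality and because $\lambda\le2^{1-n}$.

Since $n\to\infty$, summing over these levels gives $\rho\ge c_fD_n$ for large $M$, with $c_f>0$ depending on $f$. Proposition 4.1 gives $H\lesssim D_n$. So $\|A_{I_M,\lambda}\nu\|^2\ge c_fD_n/(2M)$ with probability bounded away from zero, while the bias tends to zero by (4.7). $\square$

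**4.4 Asymptotic properties.** We can now prove the main result. If $n=\infty$ for infinitely many $M$, condition (1.2) is understood to fail.

THEOREM 4.1. *Let $d\ge1$, $\ell\to\infty$, $\lambda\to0$ and $N\ge(\log M)^{d+2}$. The following statements are equivalent.*

*(a) $K=o(M)$ and $2^nK(\log K)^{d-1}=O(M^2)$.*

*(b) For every density $f\in L^2$, almost surely,*

$$\sup_{(I,\lambda')\ \mathrm{admissible}}\|\hat f_{I,\lambda'}-A_{I,\lambda'}f\|\to0.$$

*(c) For every density $f\in L^2$ and every data-dependent sequence of admissible pairs $(I_M,\lambda'_M)$ that is almost surely exhaustive,*

$$\Pr\Big(\lim_{M\to\infty}\|\hat f_{I_M,\lambda'_M}-f\|=0\Big)=1.$$

*(d) For every density $f\in L^2$ and every deterministic exhaustive sequence of admissible pairs $(I_M,\lambda_M)$, we have $\|\hat f_{I_M,\lambda_M}-f\|\to0$ in probability.*

*Proof.* By (4.7), (b) implies (c), and (c) clearly implies (d).

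*(a) implies (b).* Every admissible pair satisfies the hypothesis of Proposition 4.1. So it suffices to show that $S\to0$ almost surely, where

$$S^2=\sup_{I\ \mathrm{grid},\ |I|\le N}\ \sum_{Q\in I}\omega_Q|\nu|_Q^2.$$

We first prove $\mathbb ES^2\to0$. By (4.8),

$$\mathbb ES^2\le\sum_Q\omega_Q\mathbb E|\nu|_Q^2\lesssim\frac1M\sum_Q\omega_Q\langle f\rangle_Q\lesssim\frac{D_n}M.\tag{4.11}$$

This handles those $M$ with $N\ge D_n$. We may therefore assume $K=N$, so that (a) reads $N=o(M)$ and $Nb_N=O(M)$. By Lemma 4.3, $S^2\lesssim T_1+T_2$, where

$$T_1=\sup_I\sum_{Q\in I}\omega_QY_Q,\qquad T_2=\sup_I\sum_{Q\in I}\frac{\omega_Q1\{k_Q\ge1\}}{M^2|Q|}.$$

Consider $T_1$. Arrange the summable family $\omega_Q\langle f\rangle_Q$ as $a_1\ge a_2\ge\cdots$. Bound the terms of the first $N$ boxes by their sum, and apply Hölder's inequality to the remaining terms. Lemma 4.3 and Jensen's inequality give

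$$M\,\mathbb ET_1\lesssim\sum_{i\le N}a_i+N^{2/3}\Big(\sum_{i>N}a_i^3\Big)^{1/3}.$$

For $B>0$, split $f=\min\{f,B\}+(f-B)_+$ and put $\varepsilon_B=\|(f-B)_+\|$. By Lemma 4.2,

$$a_i\le\frac{a_1+\dots+a_i}i\lesssim\min\{B,\|f\|b_i\}+\varepsilon_Bb_i\le B^{1/6}(\|f\|b_i)^{5/6}+\varepsilon_Bb_i.$$

For $t=5/2$ and $t=3$ we have $\sum_{i>N}b_i^t\lesssim Nb_N^t$. Hence

$$\mathbb ET_1\lesssim\Big(\frac{BN}M\Big)^{1/6}\Big(\|f\|\frac{Nb_N}M\Big)^{5/6}+\varepsilon_B\frac{Nb_N}M.$$

Letting $M\to\infty$ and then $B\to\infty$ shows that $\mathbb ET_1\to0$.

Next, (4.8) and (a) give $T_2\le2^nN/M^2=O((\log N)^{1-d})$. This tends to zero if $d\ge2$.

For $d=1$, let $Z_s\le N$ be the largest number of occupied intervals of depth $s$ in a grid with at most $N$ elements. Then $T_2\le\sum_s2^{-|s-n|/2}\,2^nZ_s/M^2$. By dominated convergence it suffices to prove $2^n\mathbb EZ_s/M^2\to0$ for $s=n+k$ with $k\in\mathbb Z$ fixed. This is clear along subsequences on which $2^n/M$ is bounded, so assume $2^n/M\to\infty$.

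Fix $j\ge1$, and consider the occupied intervals of depth $s$ in a grid whose $j$th ancestor contains at most two samples. Each has $j$ proper ancestors of depth at least $s-j$. These lie in the grid, and each of them serves at most two such intervals. Therefore

$$Z_s\le\frac{2N}j+\sum_{\operatorname{dep}J=s-j}k_J1\{k_J\ge3\}.$$

Comparison with factorial moments gives $\mathbb E\,k_J1\{k_J\ge3\}\le\min\{\kappa^2,\kappa^3\}$, where $\kappa=\mathbb Ek_J$. Our splitting of $f$ gives $\kappa=\kappa_1+\kappa_2$, and the minimum is at most $8\kappa_1^3+4\kappa_2^2$. Summing over $J$, we find

$$\frac{2^n\mathbb EZ_s}{M^2}\le\frac2j\cdot\frac{2^nN}{M^2}+C_{j,k}\big(B^3M2^{-n}+\varepsilon_B^2\big).$$

Let $M$, $B$ and $j$ tend to infinity in this order. We conclude that $\mathbb ES^2\to0$ in every dimension.

To pass to almost sure convergence, write $S=\sup_w|\nu(w)|$, where $w$ runs through the functions

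$$w=\sum_{Q\in I}\sum_{\psi\in\Psi_Q}c_\psi\,\omega_Q^{1/2}\psi,\qquad|I|\le N,\quad\sum c_\psi^2\le1.\tag{4.12}$$

Rational coefficients suffice. We have $\|w\|\le1$, and $\|w\|_\infty\le U:=CD_n^{1/2}$ by (4.8). Thus $\int w^2f\le\sigma^2:=U\|f\|$. For a countable class with these two bounds, Talagrand's inequality in the form of [6] gives

$$\Pr\Big(S>2\mathbb ES+C\sigma\sqrt{y/M}+CUy/M\Big)\le e^{-y}\qquad(y>0).$$

If $N\ge D_n$, then $D_n=o(M)$. Otherwise $2^n=O(M^2/N)$, and the lower bound on $N$ gives $D_n=O(M^2/(\log M)^3)$. In both cases $U\log M=o(M)$. Take $y=2\log M$ and apply the Borel–Cantelli lemma.

*(d) implies (a).* Let $s_M$ be the largest integer with $D_{s_M}\le\min\{K,M\}$. The pairs $(G_{s_M},\lambda)$ are admissible and exhaustive, and $D_{s_M}\asymp\min\{K,M\}$. Lemma 4.5, with $s_M$ in place of $\ell$, shows that (d) forces $K=o(M)$.

Suppose that $2^nK(\log K)^{d-1}/M^2\to\infty$ along a subsequence. If $K=D_n$, this ratio is of order $K^2/M^2$. So eventually $K=N\le M$ along the subsequence. Let $r$ be maximal with $D_r\le N/3$. Then $2^r\asymp N/(\log N)^{d-1}$, and hence $2^{n-r}N^2/M^2\to\infty$. We can thus choose $M_1<M_2<\cdots$ such that, for $M=M_k$,

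$$4^k\le\log M,\qquad q:=\lceil\log_2(4^kM^2/N^2)\rceil\le n-r.$$

For $M=M_k$, put $s=q+r\le n$ and $E_k=[0,2^{-q})\times[0,1)^{d-1}$. Define

$$I_M=G_r\cup\{Q\in G_s:\ Q\cap E_k\ne\emptyset,\ m_2+\dots+m_d\le r/2\},$$

where $\boldsymbol m$ is the level of $Q$. This is a grid. In the second set, the boxes with $m_1\ge q$ lie in $E_k$, and by rescaling there are at most $D_r$ of them. Those with $m_1<q$ number at most

$$qD_{\lfloor r/2\rfloor}\lesssim(\log M)\,N^{1/2}(\log N)^{d-1}=o(N).$$

After discarding finitely many $k$ we have $|I_M|\le N$. For all other $M$ take $I_M=G_{s_M}$. The pairs $(I_M,\lambda)$ are admissible and exhaustive.

The function $\sum_k2^{-k}|E_k|^{-1/2}1_{E_k}$ has $L^2$ norm at most one, and so its integral is at most one. Let $f\in L^2$ be its normalization to a density. For $M=M_k$ we then have $f\ge M/N$ on $E_k$.

Let $\mathcal Q$ consist of the even boxes in $E_k$ with depth at most $s-d$ and $m_2+\dots+m_d\le r/2-d$. For large $k$ there are at least $cr^{d-1}$ choices of $(m_2,\dots,m_d)$. For each, some even $m_1\ge q$ gives depth $s-d$ or $s-d-1$, and hence at least $2^{r-d-1}$ boxes. Thus $|\mathcal Q|\gtrsim D_r\gtrsim N$.

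Lemma 4.4 with $\gamma=M/N$ now gives $\rho\gtrsim M$ for large $k$. Since $I_M\subset G_s$, Proposition 4.1 gives

$$H\lesssim D_s\lesssim4^kM^2(\log M)^{d-1}/N\le M^2.$$

Hence $\|A_{I_M,\lambda}\nu\|\ge c$ with probability at least $c$ along $(M_k)$. The bias tends to zero by (4.7), so (d) fails. $\square$

When only the depth and $\lambda$ are restricted, there is an all-or-nothing law of the kind Devroye [8] proved for kernel estimators.

THEOREM 4.2. *Let $\ell\to\infty$ and $\lambda\to0$, and let $I_M$ be deterministic grids with $G_n\subset I_M\subset G_\ell$. If $D_n=o(M)$, then $\|\hat f_{I_M,\lambda}-f\|\to0$ almost surely for every density $f\in L^2$. Otherwise, convergence fails even in probability for every density $f\in L^2$.*

*Proof.* Take $N=\infty$. Then $K=D_n$ and $2^nK(\log K)^{d-1}\asymp K^2$. Apply Theorem 4.1 and Lemma 4.5. $\square$

In particular, the limit in [15, Theorem 4.1] cannot be read as an unrestricted joint limit. Without regularization, regular grids of growing depth are consistent exactly when they have $o(M)$ points.

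If the lower bound $\lambda$ is zero, Theorem 4.1 holds for every fixed penalty $p$, including the gradient penalty of [15]. Indeed, then $n=\ell$, the case $I\subset G_n$ of Proposition 4.1 does not use the form of $p$, and the counterexamples are unregularized.

**4.5 Risk of data-dependent selection.** For bounded densities and a slightly smaller effective depth, choosing the grid from the data costs only a constant factor in the variance bound. No lower bound on $N$ is needed here. Restricting to an event on which all empirical coefficients are small is a device due to Castellan; see [14, Chapter 7].

THEOREM 4.3. *Let $f\le B$, $M\ge3$ and $2^n(\log M)^{2d-1}\le M$. Every data-dependent admissible pair $(I,\lambda')$ satisfies*

$$\mathbb E\|\hat f_{I,\lambda'}-f\|^2\le2\,\mathbb E\min_{v\in V_I}\big(\|f-v\|^2+\lambda'p(v,v)\big)+C\,\frac{BK}M.$$

*Proof.* Note that $B\ge1$. By (2.5), (4.10) and (4.11), it suffices to show $\mathbb ES^2\lesssim BN/M$ for finite $N$. For $\|w\|\le1$, Bernstein's inequality gives

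$$\Pr(|\nu(w)|\ge t)\le2\exp\Big(-\frac{Mt^2}{2B+2\|w\|_\infty t}\Big).\tag{4.13}$$

Put $y_Q=\operatorname{dep}Q+4\log M$ and $\tau_Q=C\big(\sqrt{By_Q/M}+y_Q/(M|Q|^{1/2})\big)$. Let $\mathcal E$ be the event that $|\nu(\psi)|\le\tau_Q$ for all $Q$ and $\psi\in\Psi_Q$. For $C$ large, (4.13) gives $\Pr(\mathcal E^c)\lesssim\sum_Qe^{-y_Q}\lesssim M^{-4}$. Since always $S^2\lesssim D_n\lesssim M$, the event $\mathcal E^c$ is negligible. Summing by depth, we also find

$$\sum_Q\omega_Q\tau_Q|Q|^{-1/2}1_Q\lesssim(\log M)^{d-1}\Big(\sqrt{\frac{B2^n\log M}M}+\frac{2^n\log M}M\Big)\lesssim B.\tag{4.14}$$

Fix $t>0$ and a grid with at most $N$ boxes. Let $\mathcal C$ be the set of coefficient vectors in (4.12) with $|c_\psi|\le\omega_Q^{1/2}\tau_Q/t$. By (4.14), the corresponding functions satisfy $\|w\|_\infty\lesssim B/t$. Choose a Euclidean $1/2$-net of $\mathcal C$, contained in $\mathcal C$, with at most $5^{4^dN}$ points.

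Suppose that $\mathcal E$ occurs and that the vector $(\omega_Q^{1/2}\nu(\psi))$ of this grid has norm at least $t$. Its normalization lies in $\mathcal C$, so some net point gives $\nu(w)\ge t/2$. By (4.13), each net point does so with probability at most $2e^{-cMt^2/B}$.

A grid is determined by traversing it breadth first from $\Omega$ and recording which of the $2d$ halves of each box it contains. There are therefore at most $2\cdot4^{dN}$ grids with at most $N$ boxes. This gives $\Pr(\mathcal E\cap\{S\ge t\})\le\exp(CN-cMt^2/B)$, and integration finishes the proof. $\square$

## 5 Examples

**5.1 Unrestricted refinement.** Let $N=\ell=\infty$ and $\lambda\to0$. Then (1.2) is equivalent to

$$\lambda M/(\log M)^{d-1}\to\infty.$$

Under this condition the penalty alone makes every exhaustive rule consistent, however many points the rule adds. The parameter may be selected by cross validation from any interval $[\lambda_M,\bar\lambda_M]$ with $\bar\lambda_M\to0$. If instead $\lambda=0$ and $\ell=\infty$, then (1.2) fails even for $N=\lceil(\log M)^{d+2}\rceil$.

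**5.2 Polynomial budgets.** Let $d\ge2$, $N=\lceil M^a\rceil$, $\ell=\infty$ and $\lambda=M^{-b}$ with $a,b>0$. If $b<1$, then $D_n=o(M)$. If $b\ge1$, the first condition in (1.2) requires $a<1$, and the second then reads $M^{a+b}(\log M)^{d-1}=O(M^2)$. So the statements of Theorem 4.1 hold exactly when

$$b<1\qquad\text{or}\qquad a+b<2.$$

**5.3 Smooth densities.** Let $f\in H^2_{\mathrm{mix}}$ vanish on the boundary, and let constants depend on $f$. Such an $f$ is bounded. Let $P_m$ be the $L^2$ projection onto the one-dimensional hats of depth at most $m$, with $P_{-1}=0$, and let $\Delta_{\boldsymbol m}=\bigotimes_i(P_{m_i}-P_{m_i-1})$. The error bound for linear splines, applied in each variable, gives $\|\Delta_{\boldsymbol m}f\|\lesssim4^{-|\boldsymbol m|}$; see [7, 9] for this standard argument. By orthogonality, $v=\sum_{|\boldsymbol m|\le r}\Delta_{\boldsymbol m}f\in V_{G_r}$ satisfies $\|f-v\|^2\lesssim16^{-r}r^{d-1}$.

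The function $\Delta_{\boldsymbol m}f$ has $O(2^{|\boldsymbol m|})$ hierarchical coefficients, each bounded by $2^d\|\Delta_{\boldsymbol m}f\|_\infty\lesssim2^{|\boldsymbol m|/2}4^{-|\boldsymbol m|}$. Hence $p(v,v)^{1/2}\lesssim\sum_{\boldsymbol m}2^{-|\boldsymbol m|}\lesssim1$.

Now start from $G_r$ with $2^r\asymp M^{1/5}$, and add $O(D_r)$ points by any rule and to any depth. Select $\lambda'$ in any way from $[2(\log M)^{2d-1}/M,\ M^{-4/5}]$. For large $M$, Theorem 4.3 gives

$$\mathbb E\|\hat f_{I,\lambda'}-f\|^2=O\big(M^{-4/5}(\log M)^{d-1}\big).$$

For comparison, the analysis outlined in [17] for nonadaptive grids leads to the factor $(\log M)^{2d}$, as noted in [12]. We do not claim that our logarithmic factor is minimax optimal.

## 6 Conclusions

For budgets of at least $(\log M)^{d+2}$ points, condition (1.2) decides whether all exhaustive refinement rules yield a consistent estimator for all square-integrable densities. When it holds, convergence is almost sure, even if the grid and the regularization parameter depend on the data in an arbitrary way. When it fails, a deterministic rule already fails in probability. We have not determined the exact criterion for smaller budgets, or for the gradient penalty with a positive lower bound on $\lambda$.
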